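# Depth Beats Width and Tree Size in Deep Forest at Every Nontrivial Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep forest stacks tree ensembles, each of which reads the prediction of the previous one. Lyu, Wu, Zheng, and Ye showed that parity on $[p]^n$ has a deep tree of size $10pn$, whereas a majority vote of small trees needs size $p^n$ to express it without any error. We prove a separation that survives every fixed error below $1/2$. For large $p$, there is a deep tree of size $p$ that forests cannot approximate with size below $p^{\Omega(n/\log n)}$, even with arbitrary width, tree size, and real leaf values. The exponent is optimal up to the logarithm, and the bound extends to deep forests of depth polynomial in $n$. If the deep tree may pass three labels instead of two, we obtain the optimal exponent $n$. A new target is necessary, since the exponent of parity drops to $\Theta(\sqrt n)$ at constant error. Some lower bound on $p$ is necessary as well.

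## 1 Introduction

A tree-based classifier can be enlarged in three ways. One can grow larger trees, add trees to a vote as in random forests [6], or feed predictions into further layers as in deep forests [24]. The corresponding hyperparameters are tree size, width, and depth.

Lyu et al. [19] compared them on the generalized parity function over $[p]^n$. A cascade of small trees, called a deep tree, expresses this function with size $10pn$. A single tree needs size $p^n/2$ to reach error $1/4$ (their Theorem 1), and a forest needs size $p^n$ to reach error $0$ (their Theorem 3).

These lower bounds relax one hyperparameter at a time, so neither applies to a weighted ensemble of large trees. Moreover, the bound for forests says nothing about a forest that is $99\%$ accurate. This cannot be repaired by a better analysis of parity, because such forests exist with size $(pn)^{O(\sqrt n)}$. The question is therefore how much of the advantage of depth remains when errors are allowed.

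**Contributions.** We show that almost all of the exponent remains when $p$ is large.

- Theorem 1 separates deep trees of size $p$ from arbitrary weighted forests of size $p^{\Omega(n/\log n)}$, even at error $1/2-1/\mathrm{poly}(n)$. The main tool is a rounding lemma for sums of functions of few coordinates.
- Theorem 2 extends the lower bound to deep forests of polynomial depth and unlimited width. Theorem 3 gives the optimal order $p^n$ when the deep tree may pass three labels.
- Theorems 4 and 5 cover every $p$. Parity has complexity between $p^{\Omega(\sqrt n)}$ and $(pn)^{O(\sqrt n)}$ at constant error. Every deep tree of size $s$ is approximated by a forest of size $n\,e^{O(\sqrt{s\log s})}$.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the models. Section 4 states the results and explains the arguments. Section 5 lists open problems. The appendices contain the proofs.

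## 2 Related work

Depth separations are well studied for neural networks [9, 23]. For forests, Kumano and Akutsu [18] and Akutsu et al. [1] study the trade-off between the number of trees and their size on Boolean inputs. The closest work is [19], whose models and complexity measure we use.

A weighted forest is a threshold of conjunctions. Lower bounds for such circuits commonly use a random restriction to reduce size to polynomial degree [12, 17]. Aspnes et al. [3] showed that approximating parity on $n$ bits by the sign of a polynomial takes degree $\Theta(\sqrt n)$. Our Theorems 4 and 5 adapt these classical methods, and Theorem 3 uses a standard counting argument. The asymptotic Gotsman–Linial conjecture [13] was recently proved in [20]. Only Theorem 2 uses that result.

Theorem 1 needs two further ingredients to pass the exponent $\sqrt n$. One is a finite form of the Aldous–Hoover representation [2, 14], which we derive by the weak regularity method of Frieze and Kannan [10] for cylinder intersections [4]. The other is the rounding lemma. Low-weight approximation of threshold functions is known on the Boolean cube [8, 21], but we need a bound independent of the alphabet size. Higher-arity regularity [7] gives such bounds for Boolean combinations of lower-arity sets, but does not keep the additive form that we need. Our use of comparisons with a random sample is in the spirit of Kane et al. [15].

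## 3 Preliminaries

Let $\mathcal X=[p]^n$ with $p\ge2$, let $\mathcal Y=\{-1,+1\}$, and let $\mathcal U$ be the uniform distribution on $\mathcal X$. Probabilities over finite sets are uniform unless stated otherwise. We write $x_S$ for the coordinates of $x$ in $S$, in increasing order of index. Put $\operatorname{th}(a)=+1$ for $a\ge0$ and $\operatorname{th}(a)=-1$ otherwise. The function $\operatorname{sgn}$ takes values in $\{-1,0,+1\}$.

A decision tree tests conditions $x_i\le a$. A tree with $j$ internal nodes has *size* $3j+1$, and the size of a model is the sum of the sizes of its trees. A tree is *small* if $j$ is at most twice its number of input coordinates. A *cascade* of $h_1,\dots,h_D$ computes $y_1=h_1(x)$ and $y_t=h_t(x,y_{t-1})\in\mathcal Y$, and outputs $y_D$. The first three classes below are those of [19].

| Class | Description | Tree size | Width | Depth |
|---|---|---|---|---|
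| $\mathcal H_{\rm T}$ | decision tree | any | 1 | 1 |
| $\mathcal H_{\rm F}$ | majority vote, random ties | small | any | 1 |
| $\mathcal H_{\rm DT}$ | cascade of trees | small | 1 | any |
| $\mathcal H_{\rm WF}$ | weighted forest | any | any | 1 |
| $\mathcal H_{\rm DF}^D$ | cascade of weighted forests | any | any | $\le D$ |

A *weighted forest* applies $\operatorname{th}$ to a sum of trees with real leaf values. This includes soft voting and gradient boosted trees.

**Definition 1** ([19]). The approximation complexity $\mathcal C(\mathcal H,c,\mathcal D,\epsilon)$ is the least size of a model $h\in\mathcal H$ with $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]\le\epsilon$.

Lower bounds for $\mathcal H_{\rm WF}$ hold for $\mathcal H_{\rm T}$. They also hold for $\mathcal H_{\rm F}$, because one of the two constant tie-breaking rules is at least as good as the random one, and either can be built into the leaf values.

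A *box* is a product of integer intervals, and a *score* is a real linear combination of indicators of boxes. Each leaf is a box. Hence a weighted forest of size $L$ equals $\operatorname{th}F$ for a score $F$ with at most $L$ boxes. Fixing the incoming label of each layer to each of its two values shows that a model in $\mathcal H_{\rm DF}^D$ of size $L$ has the form

$$
\Phi[F]:=\Phi(\operatorname{th}F_1,\dots,\operatorname{th}F_R),\qquad R=2D. \tag{1}
$$

Here the scores use at most $L$ distinct boxes altogether, and $\Phi:\mathcal Y^R\to\mathcal Y$ depends only on $D$. Missing layers are filled with constant scores, which are combinations of the leaves of any first-layer tree. Appendix A collects the symbols.

## 4 Main results

Section 4.1 introduces the target functions and their properties. Section 4.2 compares depth with width and tree size together. Section 4.3 treats deep forests of bounded depth, and Section 4.4 shows the limits of these separations.

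### 4.1 Hypergraph parity functions

We start from a classical bound for the parity $\chi(z)=\prod_i z_i$ on $\mathcal Y^m$. All lemmas of this subsection are proved in Appendix B.

**Lemma 1** (Aspnes et al. [3]). *If $Q$ is a real polynomial of degree at most $\Delta$ on $\mathcal Y^m$, then*
$$\Pr[\operatorname{th}Q=\chi]\le\frac12+\frac{\Delta+1}{2\sqrt{m+1}}.$$

To force degree of order $n$, we need a parity of about $n^2$ bits, although there are only $n$ coordinates. We therefore extract bits from overlapping groups of coordinates.

**Definition 2.** A *$k$-graph* $H$ is a family of $k$-element subsets of $[n]$, called edges. For $f:[q]^k\to\mathcal Y$, the *hypergraph parity function* on $[q]^n$ is
$$g_{H,f}(x)=\prod_{e\in H}f(x_e).$$
A function on $[q]^n$ has *scope* $S$ if it depends only on $x_S$. It is *$d$-local* if it is a sum of real functions with scopes of size at most $d$.

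The bits $f(x_e)$ will be nearly independent. This alone does not control the sign of a $d$-local function, whose summands may cancel at arbitrarily many scales. The next lemma removes that difficulty.

**Lemma 2** (Rounding). *For all $n,r,t\ge1$ and $\eta>0$ there is $W$ such that the following holds for every $q$. Let $u_1,\dots,u_r$ be real functions on $[q]^n$ with given scopes, and let $\ell_1,\dots,\ell_t$ be linear forms on $\mathbb R^r$. Then there are real functions $u'_1,\dots,u'_r$ with the same scopes, each taking at most $W$ values, such that*
$$\Pr\big[\operatorname{sgn}\ell_j(u'(x))=\operatorname{sgn}\ell_j(u(x))\text{ for all }j\big]\ge1-\eta .$$

The point is that $W$ does not depend on $q$. The proof uses comparisons with random points to write each form as a sum of simpler forms, no two of which have opposite signs. No cancellation occurs in such a sum, so its sign is preserved whenever the signs of its terms are.

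A *cylinder intersection* in $[q]^S$ is a set $\bigcap_{i\in S}C_i$, where membership in $C_i$ does not depend on coordinate $i$. Call $f:[q]^k\to\mathcal Y$ *$\delta$-quasirandom* if $|\mathbb E[f\mathbf 1_C]|\le\delta$ for every cylinder intersection $C$.

**Lemma 3.** *For all $n,W\ge1$ and $\eta>0$ there is $\delta>0$ such that the following holds for all $q,k\ge1$. Let $H$ be a $k$-graph and let $f$ be $\delta$-quasirandom. For each $S\subseteq[n]$, let $v_S$ have scope $S$ and take at most $W$ values. Then the law of $\big((v_S(x))_S,(f(x_e))_{e\in H}\big)$ is within total variation distance $\eta$ of the law of some $\big((V_S(\omega,z))_S,z\big)$, where*

1. *$z$ is uniform on $\mathcal Y^H$ and independent of the random variable $\omega$;*
2. *$V_S$ takes values in the range of $v_S$ and depends only on $\omega$ and the bits $z_e$ with $e\subseteq S$.*

Together, Lemmas 2 and 3 turn local functions into polynomials.

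**Lemma 4** (Transfer). *For all $n\ge k\ge1$, $R\ge1$, and $\eta>0$ there are $q$ and $f:[q]^k\to\mathcal Y$ with the following property. Let $H$ be a $k$-graph in which every set of at most $d$ vertices contains at most $\Delta$ edges. For every $\Phi:\mathcal Y^R\to\mathcal Y$ and all $d$-local $F_1,\dots,F_R$, there are polynomials $Q_1,\dots,Q_R$ on $\mathcal Y^H$ of degree at most $\Delta$ with*
$$\Pr\big[\Phi[F]=g_{H,f}\big]\le\Pr\big[\Phi[Q]=\chi\big]+\eta .$$

Lemma 1 is useful when $\Delta$ is much smaller than $\sqrt{|H|}$. Edges of logarithmic size achieve this even for $d=\lfloor n/2\rfloor$.

**Lemma 5.** *If $2^k\ge n\ge4k$, there is a $k$-graph with $n2^k$ edges in which every set of at most $n/2$ vertices contains fewer than $4n$ edges.*

Finally, we move from $[q]^n$ to $\mathcal X$. Let $P\ge1$ be an integer with $Pq\le p$. Cut $[p]$ into $Pq$ consecutive *segments* of length $\lfloor p/(Pq)\rfloor$, adding the remainder to the last one. Color the segments $1,\dots,q$ cyclically. The *tiling* $g^{(P)}:\mathcal X\to\mathcal Y$ applies $g:[q]^n\to\mathcal Y$ to the colors of the coordinates.

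**Lemma 6.** *Let $d<n$, and suppose $\Pr[\Phi[F]=g]\le\alpha$ for all $d$-local $F_1,\dots,F_R$. Then scores $G_1,\dots,G_R$ with at most $L$ boxes altogether satisfy*
$$\Pr\big[\Phi[G]=g^{(P)}\big]\le\alpha+L\binom n{d+1}\Big(\frac2P\Big)^{d+1}+\frac{nPq}{p}.$$

### 4.2 Depth is more powerful than width and tree size together

**Theorem 1.** *Let $\gamma\in(0,1/2]$ and $k=\lceil\log_2(16n/\gamma^2)\rceil$, and suppose $n\ge4k$. For every $p\ge p_0(n,\gamma)$ there is a concept $c$ on $[p]^n$ with*
$$\mathcal C(\mathcal H_{\rm DT},c,\mathcal U,0)\le p\qquad\text{and}\qquad\mathcal C\big(\mathcal H_{\rm WF},c,\mathcal U,\tfrac12-\gamma\big)\ge p^{\,n/(2k)}.$$

At error $1/4$ the exponent is $n/(2\lceil\log_2n\rceil+16)$. It remains $\Omega(n/\log n)$ for $\gamma=1/\mathrm{poly}(n)$. Every concept has a tree of size at most $3p^n$, so no exponent above $n$ is possible.

Compared with Theorem 3 of [19], the permitted error rises from $0$ to nearly $1/2$, and the forest may use large trees and real weights. The price is a logarithmic factor in the exponent and the condition $p\ge p_0$. Our $p_0$ comes from regularity arguments and is of tower type. Theorem 1 thus concerns the growth in $p$ for each fixed dimension.

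The concept is a tiling of a hypergraph parity function with $P$ of order $p^{1/k}$. Each factor involves only $k$ coordinates, so the concept is a parity of $O(p)$ boxes. A deep tree handles these boxes one at a time. A forest with fewer than $p^{n/(2k)}$ leaves is $\lfloor n/2\rfloor$-local on most tiles. There it behaves like a polynomial of degree below $4n$ in at least $16n^2/\gamma^2$ bits, and Lemma 1 applies. Appendix C gives the proof.

### 4.3 Width cannot replace depth in deep forests

The lower bound persists when the competing model is itself deep.

**Theorem 2.** *Let $\gamma\in(0,1/2]$, $D\ge1$, and $k=\lceil\log_2(2^{12}nD^2/\gamma^2)\rceil$, and suppose $n\ge4k$. For every $p\ge p_0(n,\gamma,D)$ there is a concept $c$ on $[p]^n$ with*
$$\mathcal C(\mathcal H_{\rm DT},c,\mathcal U,0)\le p\qquad\text{and}\qquad\mathcal C\big(\mathcal H_{\rm DF}^D,c,\mathcal U,\tfrac12-\gamma\big)\ge p^{\,n/(2k)}.$$
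*Moreover, $c$ is a cascade of $O(n^2D^2/\gamma^2)$ trees, not necessarily small, of total size at most $p$.*

The depth $D$ enters the exponent only through its logarithm. The last assertion separates two depths that are both independent of $p$. As in [19], each layer passes one label to the next.

The logarithm disappears if the deep tree has one more label. Let $\mathcal H_{\rm DT}^{(3)}$ consist of cascades of small trees whose intermediate labels lie in $\{-1,0,+1\}$.

**Theorem 3.** *Let $\gamma\in(0,1/2]$, $n,D\ge1$, and $q=\lceil65nD^2/\gamma^4\rceil$. For every $p\ge2q^{n+1}$ there is a concept $c$ on $[p]^n$ with*
$$\mathcal C(\mathcal H_{\rm DT}^{(3)},c,\mathcal U,0)\le7pn\qquad\text{and}\qquad\mathcal C\big(\mathcal H_{\rm DF}^D,c,\mathcal U,\tfrac12-\gamma\big)\ge\frac\gamma4\Big(\frac p{8q^{n+1}}\Big)^n .$$

For fixed $n,D,\gamma$, this has the optimal order $p^n$. The proof is much easier than that of Theorem 1, because three labels suffice to compute the tiling of an arbitrary function. A random function can then be used. Appendix D proves both theorems.

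### 4.4 Limits of the advantage of depth

We first return to $\operatorname{par}(x)=(-1)^{\|x\|_1}$, the target in [19].

**Theorem 4.** *For all $p\ge2$, $n\ge1$, $\gamma\in(0,1/2]$, $\epsilon\in(0,1/2)$, and distributions $\mathcal D$,*
$$\mathcal C\big(\mathcal H_{\rm WF},\operatorname{par},\mathcal U,\tfrac12-\gamma\big)\ge(1+p/4)^{\gamma\sqrt n-3},$$
$$\mathcal C(\mathcal H_{\rm F},\operatorname{par},\mathcal D,\epsilon)\le(6n+2)(2pn)^{\sqrt{2n\ln(2/\epsilon)}+2}.$$

The lower bound gives a separation at constant error for every $p$. For $p\ge n$ and fixed error, the two bounds show that parity has complexity $p^{\Theta(\sqrt n)}$. No choice of distribution would therefore make parity a witness for Theorem 1 in high dimension.

The next theorem is a worst-case guarantee for forests.

**Theorem 5.** *For each $\epsilon\in(0,1/2)$ there is a constant $A$ such that every deep tree $h\in\mathcal H_{\rm DT}$ of size $s\ge2$ and every distribution $\mathcal D$ satisfy*
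$$\mathcal C(\mathcal H_{\rm F},h,\mathcal D,\epsilon)\le n\exp\big(A\sqrt{s\ln s}\big).$$

Take $s\le10pn$. For fixed $p$, the separation in Theorem 4 is then optimal up to a factor $O(\sqrt{\log n})$ in the exponent. For $p\le n^{1-\beta}$ with fixed $\beta>0$, no lower bound $p^{\Omega(n/\log n)}$ is possible at constant error.

The proof observes that each layer copies, negates, or resets the incoming label. The output is a product over the layers since the last reset, and a forest can approximate this product. Appendix E proves both theorems.

## 5 Conclusion

Allowing a constant error reduces the exponent of parity from $n$ to order $\sqrt n$. Hypergraph parity restores it to order $n/\log n$ for large $p$, against weighted forests and against deep forests of polynomial depth. Two questions remain open. Can a deep tree with two labels reach a linear exponent at constant error? Does Theorem 1 hold when $p$ is polynomial or exponential in $n$?

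## A Mathematical symbols

| Symbol | Meaning |
|---|---|
| $n,\ p$ | input dimension, number of values of a feature |
| $\epsilon,\ \gamma$ | error, advantage over random guessing |
| $D,\ L$ | depth, bound on the number of boxes |
| $H,\ k,\ m$ | hypergraph, edge size, number of edges |
| $q,\ P$ | number of colors, number of tiles per coordinate |
| $g_{H,f},\ g^{(P)}$ | hypergraph parity function, tiling of $g$ |
| $\Phi[F]$ | Boolean combination of thresholds, as in (1) |

## B Complete proofs for Section 4.1

**Proof of Lemma 1.** Adding a small positive constant makes $Q$ nowhere zero without changing $\operatorname{th}Q$. Let $B\sim\operatorname{Bin}(m,1/2)$. The multilinear polynomials of degree less than $(m-\Delta)/2$ form a space of dimension $2^m\Pr[B<(m-\Delta)/2]$.

If the error set had fewer points than this, some nonzero $T$ in the space would vanish on it. Then $\chi QT^2$ would be nonnegative and not identically zero. But its mean is zero, since $\deg(QT^2)<m$. Hence the error is at least
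$$\Pr[B<(m-\Delta)/2]=\tfrac12-\tfrac12\Pr[|B-m/2|\le\Delta/2].$$
The last event involves at most $\Delta+1$ values of $B$, each of probability at most $1/\sqrt{m+1}$. ∎

**Proof of Lemma 2.** We call the functions $u_i$ *variables* and treat forms as formal linear combinations of variables. Let $s$ be the largest size of a scope, and let $\nu$ be the number of variables whose scope has size $s$. We use lexicographic induction on $(s,\nu)$, for all $r,t,\eta$ at once. For a given $r$ there are finitely many such pairs, so $W$ may depend on the pair.

If $s=0$, all variables are constant and nothing needs to change. Otherwise, fix a variable $u$ whose scope $S$ has size $s$, and relabel coordinates so that $S=[s]$. Call a form *active* if its coefficient on $u$ is nonzero. By rescaling, assume this coefficient is $1$. If no form is active, set $u'=0$ and apply induction to the other variables.

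*Step 1: new variables and forms.* Define $T_j=\lceil4st\,T_1\cdots T_{j-1}/\eta\rceil$ for $j\in[s]$, and put $\mathcal B_j=[T_1]\times\dots\times[T_j]$. Draw independent uniform $y_{j,a}\in[q]$ for $j\in[s]$ and $a\in[T_j]$.

Let $v$ be an original variable with scope $S_v$. For each nonempty $J\subseteq S\cap S_v$ and each $b\in\prod_{j\in J}[T_j]$, introduce a new variable $v[J,b]$ with scope $S_v\setminus J$. It is obtained from $v$ by substituting $x_j=y_{j,b_j}$ for $j\in J$. Put $v[\varnothing,b]=v$. For a general $J\subseteq S$, the symbol $v[J,b]$ means $v[J\cap S_v,b_{J\cap S_v}]$. Every new variable has a scope of size less than $s$.

For an active form $F=\sum_v\lambda_vv$ and $b\in\mathcal B_j$, define
$$F_b=\sum_v\lambda_v\sum_{J\subseteq[j]}(-1)^{|J|}v[J,b].$$
For the empty sequence $b$ this is $F$. For $j\ge1$, put $G_{F,b}=F_{b^-}-F_b$, where $b^-$ omits the last entry of $b$. Two facts follow from the formula.

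- The form $G_{F,b}$ does not contain the variable $u$. As a function, it is $F_{b^-}$ with $x_j$ replaced by $y_{j,b_j}$.
- For $b\in\mathcal B_s$ we have $F_b=u-h_{F,b}$, where $h_{F,b}$ contains only variables other than $u$ with scopes inside $S$. Indeed, if $S_v\ne S$, maximality of $s$ gives some $j\in S\setminus S_v$. The terms of $v$ indexed by $J\not\ni j$ and $J\cup\{j\}$ then cancel.

Thus, for each $b\in\mathcal B_s$, we have the formal identity
$$F=\sum_{j=1}^sG_{F,(b_1,\dots,b_j)}+(u-h_{F,b}).\tag{2}$$

*Step 2: removing cancellation.* For real numbers, write $a\preceq a'$ if $a$ lies in the closed interval between $0$ and $a'$. This relation is transitive, and $a\preceq a'$ implies $a'-a\preceq a'$.

Call an entry of a finite list of reals *exceptional* if no other entry is $\preceq$ it. At most one nonnegative entry and at most one negative entry are exceptional.

Fix an active $F$, an index $j$, and $b\in\mathcal B_{j-1}$. Let $x$ be uniform. Condition on all $x_i$ with $i\ne j$ and all $y_{i,a}$ with $i<j$. Then
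$$F_b(x),\ G_{F,(b,1)}(x),\ \dots,\ G_{F,(b,T_j)}(x)$$
are independent and identically distributed. The first entry is therefore exceptional with probability at most $2/(T_j+1)$. A union bound over $F,j,b$ gives total probability at most
$$\sum_{j=1}^s\frac{2t\,T_1\cdots T_{j-1}}{T_j}\le\frac\eta2 .$$
Fix the sample $y$ so that these events all fail for at least a $1-\eta/2$ fraction of the points $x$. Call such points *good*.

For good $x$ and active $F$, choose $b_1,\dots,b_s$ successively with
$$G_{F,(b_1,\dots,b_j)}(x)\preceq F_{(b_1,\dots,b_{j-1})}(x).$$
Then also $F_{(b_1,\dots,b_j)}(x)\preceq F_{(b_1,\dots,b_{j-1})}(x)$. For this $b$, each of the $s+1$ terms on the right of (2), evaluated at $x$, is $\preceq F(x)$.

*Step 3: rounding.* Apply the induction hypothesis, with error $\eta/2$, to all old and new variables except $u$. Use the following forms: the inactive forms, all $G_{F,b}$, and all pairwise differences of the forms $h_{F,b}$. The numbers of variables and forms are bounded in terms of $n,r,t,\eta$. We obtain rounded variables, and write $h'$ for the value of a form $h$ on them.

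To define $u'(x)$, compare $u(x)$ with the values $h(x)$, where $h$ ranges over the forms $h_{F,b}$. Break ties between forms by a fixed order.

- If $u(x)=h(x)$ for some $h$, set $u'(x)=h'(x)$.
- Otherwise, let $h_-$ and $h_+$ have the nearest values below and above $u(x)$, and set $u'(x)=(h'_-(x)+h'_+(x))/2$.
- If only one of these neighbors exists, use $h'_-(x)+1$ or $h'_+(x)-1$, respectively.

All quantities used here have scope $S$, so $u'$ has scope $S$. The number of values of $u'$ is bounded in terms of $n,r,t,\eta$.

Suppose $x$ is good and all signs in the inductive call are preserved at $x$. This has probability at least $1-\eta$. The values $h'(x)$ are then ordered exactly as the values $h(x)$, including ties. Hence $\operatorname{sgn}(u'-h')=\operatorname{sgn}(u-h)$ at $x$ for every $h$, and each term of (2) keeps its sign.

Use the sequence $b$ from Step 2. If $F(x)=0$, all terms vanish. If $F(x)\ne0$, all nonzero terms have the sign of $F(x)$, and there is at least one. In both cases $F$ keeps its sign. The inactive forms keep their signs by induction. ∎

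**Proof of Lemma 3.** We prove the statement for every nonempty family $\mathcal S\subseteq2^{[n]}$ closed under taking subsets, keeping only the $v_S$ with $S\in\mathcal S$ and the edges in $H\cap\mathcal S$. We use induction on $|\mathcal S|$. The case $\mathcal S=\{\varnothing\}$ is trivial.

Let $S$ be maximal in $\mathcal S$. Put $w=(v_S,f(x_S))$ if $S\in H$, and $w=v_S$ otherwise. Then $w$ takes at most $2W$ values. Let $O$ be the tuple of all other functions under consideration, which takes at most $K=(2W)^{2^n}$ values. Each entry of $O$ ignores some coordinate of $S$. Once the coordinates outside $S$ are fixed, each event $\{O=o\}$ is therefore a cylinder intersection in $[q]^S$.

Set $\tau=\eta/(3WK)$ and start with the trivial partition $\pi$ of $[q]^S$. Suppose that a value $a$ and a cylinder intersection $C=\bigcap_iC_i$ violate
$$\big|\mathbb E\big[(\mathbf 1_{w=a}-\Pr[w=a\mid\pi])\mathbf 1_C\big]\big|\le\tau.\tag{3}$$
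Refine $\pi$ by all the sets $C_i$. By Cauchy–Schwarz, this increases $\sum_a\mathbb E[\Pr[w=a\mid\pi]^2]\in[0,1]$ by more than $\tau^2$. So (3) holds for all $a$ and $C$ after at most $M=\lceil\tau^{-2}\rceil$ rounds.

The cell of $x$ is now described by a tuple $(\pi_i(x))_{i\in S}$, where $\pi_i$ has scope $S\setminus\{i\}$ and at most $2^M$ values. There are at most $2^{nM}$ cells, and each is a cylinder intersection.

Given $x$, sample $\tilde w$ from the law of $w$ conditional on the cell of $x$. Apply (3) for each setting of the coordinates outside $S$ and average. This gives
$$|\Pr[O=o,w=a]-\Pr[O=o,\tilde w=a]|\le\tau .$$
Hence $(O,w)$ and $(O,\tilde w)$ are within total variation distance $WK\tau=\eta/3$.

If $S\in H$, we can sample $\tilde w$ by first drawing its sign given the cell, and then its first component given the cell and the sign. Replace the sign by an independent uniform bit $z_S$. This changes the joint law by at most
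$$\sum_{\text{cells }C}|\mathbb E[f\mathbf 1_C]|\le2^{nM}\delta,$$
which is at most $\eta/3$ for small $\delta$.

In both cases, the replacement of $v_S$ is now a function $\Psi$ of $(\pi_i)_i$, a fresh random seed, and $z_S$ if $S\in H$. On arguments of probability zero, give $\Psi$ any value in the range of $v_S$.

Apply induction to $\mathcal S\setminus\{S\}$ with parameters $W2^M$ and $\eta/3$, replacing $v_{S\setminus\{i\}}$ by the pair $(v_{S\setminus\{i\}},\pi_i)$. Define $V_S$ by applying $\Psi$ to the resulting versions of the $\pi_i$, and add the seed to $\omega$. Applying the same randomized map to two laws does not increase their distance, so the total error is at most $\eta$. The function $V_S$ uses only bits $z_e$ with $e\subseteq S$. All conditions on $\delta$ depend only on $n,W,\eta$, and $|\mathcal S|\le2^n$. ∎

**Proof of Lemma 4.** Take $W$ from Lemma 2 for $r=R2^n$, $t=R$, and error $\eta/2$. Take $\delta$ from Lemma 3 for $W^R$ values and error $\eta/2$. Choose $q>4k/\delta^2$.

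There are at most $2^{kq^{k-1}}$ cylinder intersections in $[q]^k$. By Hoeffding's inequality, a random $f$ has $|\mathbb E[f\mathbf 1_C]|>\delta$ with probability at most $2e^{-\delta^2q^k/2}$ for each of them. A union bound gives a $\delta$-quasirandom $f$.

Write $F_j=\sum_{|S|\le d}u_{j,S}$, where $u_{j,S}$ has scope $S$. Round the summands by Lemma 2. This changes $\Phi[F]$ with probability at most $\eta/2$. Apply Lemma 3 to $v_S=(u'_{j,S})_{j\in[R]}$, with $v_S=0$ for $|S|>d$. Put
$$Q_j^\omega(z)=\sum_{|S|\le d}V_S(\omega,z)_j .$$
Each summand depends on at most $\Delta$ bits, so $\deg Q^\omega_j\le\Delta$. Since $g_{H,f}$ is the parity of the bits $f(x_e)$,
$$\Pr\big[\Phi[F]=g_{H,f}\big]\le\mathbb E_\omega\Pr_z\big[\Phi[Q^\omega]=\chi\big]+\eta .$$
Choose $\omega$ attaining at least the average. ∎

**Proof of Lemma 5.** Let $m=n2^k$. Since $\binom nk\ge(n/k)^k\ge4^k\ge m$, we can sample $m$ edges without replacement. A set of at most $n/2$ vertices contains at most a $2^{-k}$ fraction of all $k$-sets. It contains $4n$ or more sampled edges with probability at most
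$$\binom m{4n}2^{-4nk}\le(e/4)^{4n}<2^{-n}.$$
A union bound over vertex sets finishes the proof. ∎

**Proof of Lemma 6.** Let $w=\lfloor p/(Pq)\rfloor$. A uniform point lies outside $[Pqw]^n$ with probability at most $nPq/p$. It therefore suffices to bound the agreement on $[Pqw]^n$ by the first two terms.

For each $i$, choose $a_i\in[P]$ and $o_i\in[w]$ uniformly and independently, and put
$$A_i=\{((a_i-1)q+j-1)w+o_i:\ j\in[q]\}.$$
A uniform point of $A=\prod_iA_i$ is uniform on $[Pqw]^n$. Colors identify $A$ with $[q]^n$, and under this identification $g^{(P)}$ becomes $g$.

An interval *splits* a set if it contains some but not all of its points. The set $A_i$ lies in a random one of $P$ disjoint blocks of $qw$ consecutive integers. A fixed interval splits at most two blocks, so it splits $A_i$ with probability at most $2/P$.

On $A$, the indicator of a box depends only on the coordinates in which it splits $A_i$. Except with probability $L\binom n{d+1}(2/P)^{d+1}$, each box has at most $d$ such coordinates. All the scores are then $d$-local on $A$, and the agreement on $A$ is at most $\alpha$. ∎

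## C Omitted details for Section 4.2

**Proof of Theorem 1.** Put $m=n2^k$ and $d=\lfloor n/2\rfloor$. Take $H$ from Lemma 5, and take $q,f$ from Lemma 4 with $R=1$ and $\eta=\gamma/8$. These choices do not depend on $p$. For large $p$, set
$$P=\Big\lfloor\frac1q\Big(\frac p{17km}\Big)^{1/k}\Big\rfloor,\qquad c=g_{H,f}^{(P)}.$$

*Upper bound.* The factor of $c$ belonging to an edge is constant on each of $(Pq)^k$ boxes that partition $\mathcal X$. Each box is defined by at most $2k$ tests.

Start with the constant label $+1$. For each edge, and each of its boxes on which the factor is $-1$, append a layer that negates the label exactly on that box. Such a layer tests the incoming label and then tests the box in each branch. It has at most $4k+1\le2(n+1)$ internal nodes, so it is small. The cascade computes $c$ and has size at most
$$1+(12k+4)m(Pq)^k\le17km(Pq)^k\le p.$$

*Lower bound.* Use Lemmas 4 and 1 with $\Delta=4n-1$. Since $m\ge16n^2/\gamma^2$, every $d$-local $F$ satisfies
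$$\Pr[\operatorname{th}F=g_{H,f}]\le\frac12+\frac{2n}{\sqrt m}+\frac\gamma8\le\frac12+\frac{5\gamma}8.\tag{4}$$
As $k\ge2$, we have $nPq/p\le\gamma/8$ for large $p$. If a weighted forest of size $L$ has error at most $1/2-\gamma$, Lemma 6 gives
$$L\ge\frac\gamma4\,2^{-n}\Big(\frac P2\Big)^{d+1}.$$
For fixed $n$ and $\gamma$, the right side has order $p^{(d+1)/k}$. Since $d+1>n/2$, it exceeds $p^{n/(2k)}$ for all large $p$. ∎

## D Omitted details for Section 4.3

### D.1 Proof of Theorem 2

For $h:\mathcal Y^m\to\mathcal Y$, let $I(h)=\sum_i\Pr[h(z)\ne h(z^{\oplus i})]$, where $z^{\oplus i}$ has bit $i$ negated. We use Theorem 1.1 of [20]:

> If $Q$ is a real multilinear polynomial on $\mathcal Y^m$ of degree at most $\Delta$, where $1\le\Delta\le m$, then $I(\operatorname{th}Q)\le8\Delta\sqrt m$.

Repeat the construction of Appendix C with the new $k$ and with $R=2D$. Let $h=\Phi[Q]$, where each $Q_j$ has degree at most $4n$. The value of $h$ changes only if some $\operatorname{th}Q_j$ changes, so $I(h)\le64Dn\sqrt m$. For each $i$,
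$$\mathbb E[\chi h]=\tfrac12\mathbb E\big[\chi(z)(h(z)-h(z^{\oplus i}))\big]\le\Pr[h(z)\ne h(z^{\oplus i})].$$
Averaging over $i$ and using $m\ge2^{12}n^2D^2/\gamma^2$ gives
$$\Pr[h=\chi]\le\frac12+\frac{32Dn}{\sqrt m}\le\frac12+\frac\gamma2 .$$
By Lemma 4, the final bound in (4) holds for $\Phi[F]$ whenever $F_1,\dots,F_R$ are $d$-local. By (1) and Lemma 6, both size bounds now follow as in Appendix C.

For the last assertion, use one layer per edge. It reads the incoming label and locates $x$ among the $(Pq)^k$ boxes of that edge. It has at most $2(Pq)^k$ leaves. The depth is $m\le2^{13}n^2D^2/\gamma^2$, and the total size is at most $6m(Pq)^k\le p$. ∎

### D.2 Proof of Theorem 3

Put $N=q^n$ and $y=q/n$. The $(n-1)$-local functions on $[q]^n$ form a vector space of dimension at most $N/y$. Their thresholds therefore have VC dimension at most $N/y$. By Sauer's lemma there are at most $(ey)^{N/y}\le e^{2N/\sqrt y}$ such thresholds; see [11, Chapter 13] for both facts.

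For the map $\Phi$ in (1), the number of functions $\Phi[F]$ with $(n-1)$-local $F_j$ is thus at most $e^{4DN/\sqrt y}<e^{\gamma^2N/2}$. A random $g:[q]^n\to\mathcal Y$ agrees with a fixed function on more than a $1/2+\gamma/2$ fraction of points with probability at most $e^{-\gamma^2N/2}$. So some $g$ has agreement at most $1/2+\gamma/2$ with all of them.

Set $P=\lfloor p/(2q^{n+1})\rfloor\ge p/(4q^{n+1})$ and $c=g^{(P)}$. We have $nPq/p\le n/(2q)\le\gamma/4$. Lemma 6 with $d=n-1$ gives $L\ge(\gamma/4)(P/2)^n$, which proves the lower bound.

For the upper bound, start with label $0$. For each $a\in g^{-1}(+1)$, append the following layers.

1. For each $i$ and each segment whose color is not $a_i$, append a layer that changes $0$ to $-1$ if $x_i$ lies in that segment, and otherwise copies the label.
2. Append a layer that maps $0\mapsto+1$, $-1\mapsto0$, and $+1\mapsto+1$.

After these layers the label is $+1$ if the colors of $x$ match a point processed so far, and $0$ otherwise. A last layer changes $0$ to $-1$. Each layer needs at most two tests of the label and two of a coordinate, so it is small and has size at most $13$. The total size is at most
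$$13\big(q^n(nPq+1)+2\big)\le14nPq^{n+1}\le7pn.\qquad∎$$

## E Omitted details for Section 4.4

For an integer-valued $F$ on $\mathcal X$, let $\|F\|$ be the least number of terms in a representation $F=\sum_j\pm\mathbf 1_{B_j}$ by boxes. This quantity is subadditive. It is also submultiplicative, since boxes are closed under intersection.

The function $2\mathbf 1_B-1$ is a small tree. So $2F$ is a sum of $\|F\|$ small trees and $\|F\|$ constant trees. This gives a forest in $\mathcal H_{\rm F}$ that outputs $\operatorname{sgn}F$ wherever $F\ne0$ and has
$$\text{size at most }(6n+2)\|F\|.\tag{5}$$

The next lemma is the usual approximation of parity on the middle layers of the cube (see [3, 16]), with a random shift.

**Lemma 7.** *Let $b_1,\dots,b_M:\mathcal X\to\mathcal Y$ satisfy $\|b_i\|\le\Lambda$, and let $\epsilon\in(0,1)$. There is a random integer-valued $F$ with $\|F\|\le(2M\Lambda)^{\sqrt{2M\ln(2/\epsilon)}+2}$ such that $\Pr[\operatorname{sgn}F(x)=\prod_ib_i(x)]\ge1-\epsilon$ for every $x$.*

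**Proof.** Draw independent uniform signs $\xi_i$ and put $Z=\sum_i\xi_ib_i$. Let $\Delta=\min\{M,\lceil\sqrt{2M\ln(2/\epsilon)}\rceil\}$. Hoeffding's inequality gives $|Z(x)|\le\Delta$ with probability at least $1-\epsilon$.

Let $T(Z)=\prod_j(Z-j)$, over the at most $\Delta+1$ integers $j\in[-\Delta,\Delta]$ with $j\not\equiv M\pmod 2$. Both $T(Z)$ and $\prod_i\xi_ib_i=(-1)^{(M-Z)/2}$ alternate in sign along the possible values of $Z$ in $[-\Delta,\Delta]$. So $F=\pm\big(\prod_i\xi_i\big)T(Z)$ works for a suitable fixed sign. Each factor satisfies $\|Z-j\|\le2M\Lambda$. ∎

### E.1 Proof of Theorem 4

*Upper bound.* Apply Lemma 7 to $b_i(x)=(-1)^{x_i}$ with $M=n$ and $\Lambda=p$. Fix the randomness by averaging over $\mathcal D$, and use (5).

*Lower bound.* For $0\le j\le p$, put $\mu_j=2j(p-j)/p^3\le1/(2p)$. Independently for each $i$, choose a set $A_i$ as follows:

- the pair $\{j,j+1\}$ has probability $\mu_j$, for $1\le j<p$;
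- the singleton $\{j\}$ has probability $1/p-(\mu_{j-1}+\mu_j)/2\ge1/(2p)$, for $j\in[p]$.

A uniform point of $A=\prod_iA_i$ is uniform on $\mathcal X$. The number $N$ of pairs is binomial with success probability $\rho=(1-p^{-2})/3\ge1/4$. Hence
$$\mathbb E\frac1{N+1}\le\frac1{(n+1)\rho}\le\frac4n.$$

Consider an interval $\{a+1,\dots,b\}$, which omits $u=a+p-b$ points. It splits $A_i$ with probability $\alpha=\mu_a+\mu_b\le2u/p^2$. It misses $A_i$ with probability $\beta\ge u/(2p)$. With $\lambda=1+p/4$, this gives $1-\alpha-\beta+\lambda\alpha\le1$. If $\sigma(B)$ is the number of coordinates in which a box $B$ splits $A_i$, independence yields
$$\mathbb E\big[\lambda^{\sigma(B)}\mathbf 1_{B\cap A\ne\varnothing}\big]\le1 .$$

Take a weighted forest of size $L$ with error at most $1/2-\gamma$. Let $\Delta$ be the largest $\sigma(B)$ over its leaves that meet $A$. Then $\mathbb E\lambda^\Delta\le L$. The function $(\log_\lambda y+3)^2$ is increasing and concave for $y\ge1$, because $3\ln\lambda\ge1$. By Jensen's inequality, $\mathbb E(\Delta+3)^2\le(\log_\lambda L+3)^2$.

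On $A\cong\mathcal Y^N$, the score has degree at most $\Delta$, and $\operatorname{par}$ equals $\pm\chi$. Lemma 1 applies to either sign. Together with Cauchy–Schwarz, it gives
$$\gamma\le\mathbb E\frac{\Delta+1}{2\sqrt{N+1}}\le\frac{\log_\lambda L+3}{\sqrt n}.$$
Rearranging proves the bound. ∎

### E.2 Proof of Theorem 5

Implied constants may depend on $\epsilon$. Let $h$ have layers $h_1,\dots,h_D$ of sizes $s_1,\dots,s_D$, so that $D\le s$. Put $a_1=h_1$ and $r_1=1$. For $t\ge2$, put
$$a_t(x)=h_t(x,+1),\qquad r_t(x)=\mathbf 1[h_t(x,+1)=h_t(x,-1)].$$
Counting leaves and pairs of leaves gives $\|a_t\|\le s_t$ and $\|r_t\|\le s^2$. We have $y_t=a_t$ if $r_t=1$, and $y_t=a_ty_{t-1}$ otherwise. Thus $h(x)=\prod_{j\ge\tau}a_j(x)$, where $\tau=\tau(x)$ is the last index with $r_\tau(x)=1$.

*Approximating the products.* Fix $t$ and start with the layers $j\ge t$ as singleton groups. Merge two groups whenever both have total size below $\log_2s$. At most $1+s/\log_2s$ groups remain. Each is a singleton or has total size below $2\log_2s$. Since $s_j\le2^{s_j}$, the product $b$ of the $a_j$ in a group satisfies $\|b\|\le s^2$. Lemma 7 gives a random $F_t$ with $\|F_t\|\le e^{O(\sqrt{s\ln s})}$ that has sign $\prod_{j\ge t}a_j(x)$ with probability at least $1-\epsilon/2$, for each $x$.

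*Selecting the last reset.* We use the probabilistic polynomial for OR [3, 5, 22]. For each $i\in[\lceil\log_2s\rceil+1]$, draw $K=\lceil8\ln(2s/\epsilon)\rceil$ independent sets $J\subseteq\{t+1,\dots,D\}$, including each index independently with probability $2^{-i}$. Let $E_t$ be the product of $1-\sum_{j\in J}r_j$ over all these sets. Then $\|E_t\|\le e^{O(\ln^3s)}$.

If $r_j(x)=0$ for all $j>t$, then $E_t(x)=1$. Otherwise, suppose $w\ge1$ of these values equal $1$, and choose $i$ with $\theta=w2^{-i}\in(1/4,1/2]$. Each of the corresponding $K$ factors vanishes with probability at least $\theta(1-\theta)\ge1/8$. So $E_t(x)=0$ except with probability $\epsilon/(2s)$.

Put $F=\sum_tr_tE_tF_t$, so that $\|F\|\le e^{O(\sqrt{s\ln s})}$. For each $x$, with probability at least $1-\epsilon$, all the $E_t(x)$ are correct and $F_\tau(x)$ has the correct sign. In that case $F(x)=F_\tau(x)$ has sign $h(x)$. Fix the randomness by averaging over $\mathcal D$, and apply (5). ∎
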